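# A short proof of Cavazos-Cadena's theorems on finite-state adaptive control with unbounded rewards

Claude

*Autonomous unpublished manuscript*

Cavazos-Cadena studied a truncated value iteration, driven by strongly consistent parameter estimates, for discounted Markov decision processes with denumerably many states and unbounded rewards. Under growth, compactness, continuity and tail conditions, he proved that it converges to the optimal value. When the tail condition is uniform in the state, he also proved that the associated adaptive policy is asymptotically discount optimal. We give a short self-contained proof of these results, and of their uniform versions, with no additional hypotheses. The upper limit of the error in the action values is taken at each state separately, and one step of the recursion shows that it vanishes.

## 1. Introduction and summary

This paper concerns the main results of Cavazos-Cadena [4] on the adaptive control of discounted Markov decision processes. We begin with the model.

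The state space $S$ is denumerable. The actions admissible at $x$ form a non-empty Borel subset $A(x)$ of a metric space, and $K:=\{(x,a): x\in S,\ a\in A(x)\}$. Each point $t$ of a metric space $\Theta$ determines rewards $r_t(x,a)$ and transition probabilities $p_t(x,y,a)$, both measurable in $a$. The discount factor is $\beta\in(0,1)$. For a function $u$ on $S$, write

$$P_tu(x,a):=\sum_{y\in S}p_t(x,y,a)\,u(y),\qquad \|u\|:=\sup_{x\in S}|u(x)|.$$

Functions on $S$ are also regarded as functions on $K$. Suprema in $a$ are over $A(x)$, and a maximum over an empty set of states is $0$.

The true parameter $\theta\in\Theta$ is arbitrary, fixed throughout, and unknown to the controller. A **policy** $D$ selects the action $A_n\in A(X_n)$ measurably, and possibly at random, from the history $I_n=(X_0,A_0,\dots,X_n)$. Let $E_x^D$ denote expectation under $D$ and $\theta$ when $X_0=x$, and put

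$$V_N(D,x):=\sum_{n\ge N}\beta^{n-N}E_x^D\,r_\theta(X_n,A_n),\qquad v^*(x):=\sup_D V_0(D,x).$$

DEFINITION 1.1. A policy $D$ is **asymptotically discount optimal in the sense of Schäl** (ADOS) if $V_N(D,x)-E_x^Dv^*(X_N)\to0$ as $N\to\infty$, for every $x\in S$.

Two problems are treated in [4]:

(A) to approximate $v^*$ by a recursion that uses finitely many states at each stage;

(B) to construct an ADOS policy without knowing $\theta$.

They are solved there by truncating the non-stationary value iteration of Federgruen and Schweitzer [5], which Hernández-Lerma and Marcus [7] had applied to adaptive control with bounded rewards. The principal results are Theorems 4.1 and 4.4 of [4], and both are contained in Theorem 4.1 below. Their uniform companions, Theorems 4.2 and 4.3 of [4], are contained in Theorem 4.2 below. We also cover the weaker growth condition, Assumption 4.3′, proposed at the end of [4].

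There are two usual ways to prove convergence results of this kind. One is to estimate the error in a weighted supremum norm, as in [3] and [6]. It requires the model error to be small uniformly in the state, relative to the weight, which the present hypotheses do not provide (Example 3.1). The other is to control finitely many stages by induction and then bound the discounted remainder, as is done for related problems in [8] and [10]. The proof in [4], the only one we know for these theorems, is of the second type. It chooses sets of likely successors, iterates the choice, and proves a multi-step error bound on the resulting sets.

Our proof needs no multi-step bound. Let $e_n(x)$ be the largest error in the *action* values at state $x$ and stage $n$, and let $w$ be a suitable weight. We consider

$$L:=\sup_{x}\ \limsup_{n}\ e_n(x)/w(x),$$

with the upper limit taken **before** the supremum. One step of the recursion gives $L\le\gamma L$ with $\gamma<1$. Since $e_n$ bounds both the error in the value and half the loss from a greedy action, this serves for (A) and (B) together.

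The ingredients have precedents. Weighted norms go back to Lippman [9] and Wessels [13], and identity (2.3) to Schäl [11]. The bound for greedy actions is standard; compare Singh and Yee [12]. The inequality $L\le\gamma L$ is a familiar device when $L$ is the upper limit of a norm; compare [6]. Passing to pointwise upper limits before making a comparison is in the spirit of Barles and Souganidis [2], and a pointwise lower limit gives a one-sided bound in [4, Theorem 3.1]. The decomposition leading to (3.3) and the splitting of the expectation in section 4 also occur in [4]. Our contribution is the use of $L$ to replace the multi-step analysis.

Section 2 proves the facts from dynamic programming that we need. Section 3 contains the convergence argument, and section 4 applies it to (A) and (B).

## 2. Preliminaries

The following growth condition is in force throughout.

ASSUMPTION 2.1. There is a function $R:S\to[0,\infty)$ such that, for each bounded set $B\subset\Theta$, there are constants $c\ge0$ and $0\le\alpha<1/\beta$ with

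$$|r_t|\le R+c,\qquad P_tR\le\alpha R+c\qquad\text{on }K,\quad t\in B.$$

We write $W:=R+1$.

REMARK 2.1. Assumption 4.3′ of [4] asks for a point $\tau\in\Theta$ at which $R_\tau(x):=\sup_a|r_\tau(x,a)|$ is finite for every $x$. It further asks that, on each ball centred at $\tau$, the differences $r_t-r_\tau$ be uniformly bounded and $P_tR_\tau\le\alpha R_\tau+c$, with $\alpha\beta<1$. Assumption 4.3 of [4] is the case $\alpha=0$. Each implies Assumption 2.1 with $R=R_\tau$.

LEMMA 2.1. *For each bounded $B\subset\Theta$ there are constants $\gamma\in(0,1)$, $C\ge1$ and a function $w$ on $S$, with $1\le w\le CW$, such that for $t\in B$,*

$$|r_t|\le(1-\gamma)w,\qquad \beta P_tw\le\gamma w. \tag{2.1}$$

*In particular, for $t\in B$,*

$$|u|\le w\quad\text{implies}\quad|r_t+\beta P_tu|\le w. \tag{2.2}$$

Proof. Increase $\alpha$ if necessary so that $1<\alpha<1/\beta$, and let $b:=\max\{1,c,c/(\alpha-1)\}$. Then $|r_t|\le R+b$ and $P_t(R+b)\le\alpha(R+b)$. Take $\gamma:=\alpha\beta$, $w:=(R+b)/(1-\gamma)$ and $C:=b/(1-\gamma)$. ■

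The next lemma is classical. Its proof is included for completeness.

LEMMA 2.2. *Let $w$ correspond to any bounded set containing $\theta$. The series defining $V_N$ converge absolutely, and $|v^*|\le w$. The functions*

$$Q:=r_\theta+\beta P_\theta v^*,\qquad \varphi:=Q-v^*$$

*satisfy $|Q|\le w$ and $\sup_aQ(x,a)=v^*(x)$, so that $-2w\le\varphi\le0$. For all $D$, $x$ and $N$,*

$$V_N(D,x)-E_x^Dv^*(X_N)=\sum_{n\ge N}\beta^{n-N}E_x^D\varphi(X_n,A_n). \tag{2.3}$$

Proof. The set $\{u:|u|\le w\}$ is complete in the metric $\|(u-u')/w\|$. By (2.1) and (2.2), the map $u\mapsto\sup_a(r_\theta+\beta P_\theta u)$ is a $\gamma$-contraction of this set into itself. Let $v$ be its fixed point, and for the moment define $Q$ and $\varphi$ with $v$ in place of $v^*$. Then $|Q|\le w$, $\sup_a\varphi(x,a)=0$, and

$$E_x^D\varphi(X_n,A_n)=E_x^Dr_\theta(X_n,A_n)+\beta E_x^Dv(X_{n+1})-E_x^Dv(X_n).$$

Multiply by $\beta^{n-N}$ and sum over $n\ge N$. All the series converge absolutely, since (2.1) gives $\beta^nE_x^Dw(X_n)\le\gamma^nw(x)$. We obtain (2.3) with $v$ in place of $v^*$.

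For $N=0$ this identity gives $V_0(D,x)\le v(x)$ for every $D$. Given $\varepsilon>0$, it also gives $V_0(D,x)\ge v(x)-\varepsilon/(1-\beta)$ for a stationary policy whose actions satisfy $\varphi\ge-\varepsilon$. Hence $v=v^*$. ■

## 3. Convergence of the truncated value iteration scheme

Fix finite sets $F_0\subset F_1\subset\cdots$ whose union is $S$.

DEFINITION 3.1 ([4]). Given a sequence $\{\theta_n\}$ in $\Theta$, the **truncated non-stationary value iteration** (TNVI) scheme starts from $v_{-1}:=0$ and sets, for $n\ge0$,

$$Q_n:=r_{\theta_n}+\beta P_{\theta_n}v_{n-1},\qquad v_n(x):=\begin{cases}\sup_aQ_n(x,a),&x\in F_n,\\ 0,&x\notin F_n.\end{cases}$$

We measure its errors by

$$e_n(x):=\sup_a|Q_n(x,a)-Q(x,a)|,\qquad h_n(x):=\sup_aP_\theta|v_n-v^*|(x,a).$$

On $F_n$, the functions $v_n$ and $v^*$ are the suprema in $a$ of $Q_n$ and $Q$. Therefore

$$|v_n(x)-v^*(x)|\le e_n(x),\qquad x\in F_n. \tag{3.1}$$

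If $x\in F_n$ and $a$ maximizes $Q_n(x,\cdot)$, then

$$|\varphi(x,a)|\le|Q(x,a)-Q_n(x,a)|+|v_n(x)-v^*(x)|\le2e_n(x). \tag{3.2}$$

The scheme errs for two reasons: the parameter is wrong, and states are discarded.

DEFINITION 3.2. For $t\in\Theta$, $k\ge0$ and $x\in S$, let

$$\eta_t(x):=\sup_a\Big[|r_t(x,a)-r_\theta(x,a)|+\sum_{y\in S}|p_t(x,y,a)-p_\theta(x,y,a)|\,W(y)\Big],$$

$$\rho_k(x):=\sup_a\sum_{y\notin F_k}p_\theta(x,y,a)\,W(y).$$

The **pointwise condition** (P) and the stronger **uniform condition** (U) are:

(P) for each $x\in S$, $\ \eta_t(x)\to0$ as $t\to\theta$, and $\rho_k(x)\to0$ as $k\to\infty$;

(U) $\|\eta_t\|\to0$ as $t\to\theta$, and $\|\rho_k\|\to0$ as $k\to\infty$.

THEOREM 3.1. *Let Assumption 2.1 hold and let $\theta_n\to\theta$.*

(i) *Under* (P), *$e_n(x)\to0$ for every $x\in S$.*

(ii) *Under* (U), *$\|e_n\|+\|h_n\|\to0$.*

Proof. Apply Lemma 2.1 to the bounded set $\{\theta,\theta_0,\theta_1,\dots\}$. By (2.2) and Lemma 2.2, each of $|Q_n|$, $|v_n|$, $|Q|$ and $|v^*|$ is at most $w$, and $w\le CW$. The identity

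$$Q_n-Q=(r_{\theta_n}-r_\theta)+\beta(P_{\theta_n}-P_\theta)v_{n-1}+\beta P_\theta(v_{n-1}-v^*)$$

thus gives

$$e_n\le C\eta_{\theta_n}+\beta h_{n-1},\qquad n\ge1. \tag{3.3}$$

In the sum defining $h_n$, use (3.1) on $F_k$ and $|v_n-v^*|\le2CW$ off $F_k$. This gives

$$h_n(x)\le\sup_a\sum_{y\in F_k}p_\theta(x,y,a)\,e_n(y)+2C\rho_k(x),\qquad n\ge k. \tag{3.4}$$

(i) Let $L:=\sup_x\limsup_ne_n(x)/w(x)$, so that $0\le L\le2$. Fix $k$ and $\varepsilon>0$. Since $F_k$ is finite, $e_n\le(L+\varepsilon)w$ on $F_k$ for all large $n$. Insert this in (3.4), and use (3.3), $\beta P_\theta w\le\gamma w$ and $\eta_{\theta_n}(x)\to0$. For every $x\in S$ we get

$$\limsup_ne_n(x)\le\gamma(L+\varepsilon)\,w(x)+2C\rho_k(x).$$

Let $k\to\infty$ and $\varepsilon\to0$, divide by $w(x)$, and take the supremum over $x$. The result is $L\le\gamma L$. Hence $L=0$.

(ii) By (3.4), $\|h_n\|\le\max_{F_k}e_n+2C\|\rho_k\|$ for $n\ge k$. Let $n\to\infty$, using (i), and then let $k\to\infty$. Thus $\|h_n\|\to0$, and (3.3) gives $\|e_n\|\to0$. ■

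The order of the supremum and the upper limit in $L$ matters. The rewards in the following example are borrowed from [4, Example 3.1].

EXAMPLE 3.1. Let $S=\{1,2,\dots\}$, $F_n=\{1,\dots,n+1\}$, $\Theta=[0,1]$, $\theta=0$ and $\theta_n=1/(n+1)$. There is one action, every transition leads to state $1$, and $r_t(x)=t^{1/x}$. Assumption 2.1 holds with $R=0$, so $w$ is constant. Condition (P) holds, with $\rho_k=0$, and $v^*=0$. However,

$$v_n(n+1)\ge(n+1)^{-1/(n+1)}\to1.$$

So the error does not tend to zero in the norm with weight $w$, even when restricted to $F_n$.

## 4. Solution of problems (A) and (B)

We now add the estimation and continuity assumptions of [4].

ASSUMPTION 4.1. Measurable $\Theta$-valued estimators $\hat\theta_n=\hat\theta_n(I_n)$ are given, and $\hat\theta_n\to\theta$ almost surely for every policy and initial state.

ASSUMPTION 4.2. For all $x,y\in S$, the set $A(x)$ is compact, and $r_t(x,a)$ and $p_t(x,y,a)$ are continuous in $(a,t)\in A(x)\times\Theta$.

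The next lemma shows that the tail hypothesis (4.6) of [4] implies (P). That hypothesis is (4.1) below, required for every ball.

LEMMA 4.1. *Let Assumption 4.2 hold. Suppose that, for some ball $B$ of positive radius centred at $\theta$ and for every $x\in S$,*

$$\lim_{k\to\infty}\ \sup_{t\in B}\ \sup_a\sum_{y\notin F_k}p_t(x,y,a)\,W(y)=0. \tag{4.1}$$

*Then* (P) *holds.*

Proof. Taking $t=\theta$ gives $\rho_k(x)\to0$. Fix $x$ and $\varepsilon>0$, and choose $k$ so that the supremum in (4.1) is at most $\varepsilon$. For $t\in B$, the terms with $y\notin F_k$ contribute at most $2\varepsilon$ to $\eta_t(x)$. The finitely many remaining terms form a continuous function of $(a,t)$ that vanishes at $t=\theta$. Since $A(x)$ is compact, this function tends to zero uniformly in $a$ as $t\to\theta$. Hence $\limsup_{t\to\theta}\eta_t(x)\le2\varepsilon$. ■

From now on the scheme is run with $\theta_n=\hat\theta_n$, so $Q_n$, $v_n$, $e_n$ and $h_n$ depend on $I_n$.

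DEFINITION 4.1 ([4]). Fix an action $d(x)\in A(x)$ for each $x$. A **TNVI adaptive policy** $\hat D$ takes as $A_n$ a measurably chosen maximizer of $Q_n(X_n,\cdot)$ when $X_n\in F_n$, and takes $A_n=d(X_n)$ otherwise.

REMARK 4.1. Such policies exist by the following case of the measurable maximum theorem [1, Theorem 18.19]. Let $g(\omega,a)$ be real-valued, measurable in $\omega$, and continuous in $a$ on a non-empty compact metric space. Then $\max_ag(\omega,a)$ is measurable, and a maximizer can be chosen measurably in $\omega$. Since $v_{n-1}$ vanishes off a fixed finite set, this applies successively to $Q_0(x,a),Q_1(x,a),\dots$, with the history as $\omega$. It also shows that each $v_n(x)$ is measurable.

THEOREM 4.1. *Let Assumptions 2.1, 4.1 and 4.2 hold. Suppose that* (P) *holds, as it does under* (4.1).

(i) *For every policy and initial state, almost surely $v_n(y)\to v^*(y)$ for all $y\in S$.*

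(ii) *If also $\|\rho_k\|\to0$, then every TNVI adaptive policy $\hat D$ satisfies*

$$E_x^{\hat D}|\varphi(X_n,A_n)|\to0,\qquad x\in S,$$

*and is* ADOS.

Proof. (i) Apply Theorem 3.1(i) to each sample path on which $\hat\theta_n\to\theta$. Almost surely, $e_n(y)\to0$ for all $y$. Each $y$ eventually belongs to $F_n$, so (3.1) gives the assertion.

(ii) Write $E:=E_x^{\hat D}$ and $Z_n:=|\varphi(X_n,A_n)|$. Lemmas 2.1 and 2.2, applied to $B=\{\theta\}$, give a non-random constant $C_0$ with $Z_n\le2C_0W(X_n)$.

Fix $k$. By (3.2), for $n\ge k$,

$$Z_n\mathbf 1_{F_k}(X_n)\le2\max_{F_k}e_n,$$

and the right side tends to zero almost surely. The left side is at most the constant $2C_0\max_{F_k}W$, so its expectation tends to zero. For $n\ge1$, conditioning on $(I_{n-1},A_{n-1})$ gives

$$E\big[Z_n\mathbf 1_{S\setminus F_k}(X_n)\big]\le2C_0\,E\rho_k(X_{n-1})\le2C_0\|\rho_k\|.$$

Thus $\limsup_nEZ_n\le2C_0\|\rho_k\|$ for every $k$, and so $EZ_n\to0$. Finally, by (2.3),

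$$|V_N(\hat D,x)-Ev^*(X_N)|\le(1-\beta)^{-1}\sup_{n\ge N}EZ_n\to0.\qquad■$$

THEOREM 4.2. *Let Assumptions 2.1, 4.1 and 4.2 and condition* (U) *hold, and fix any initial state.*

(i) *Under every policy, $\max_{F_n}|v_n-v^*|+\|h_n\|\to0$ almost surely.*

(ii) *Under $\hat D$, $\varphi(X_n,A_n)\mathbf 1_{F_n}(X_n)\to0$ almost surely, and $\varphi(X_n,A_n)\to0$ in mean, hence in probability.*

Proof. Theorem 3.1(ii) gives $\|e_n\|+\|h_n\|\to0$ almost surely. The almost sure assertions follow from (3.1) and (3.2). Convergence in mean is Theorem 4.1(ii). ■

REMARK 4.2. To recover the statements of [4], take $R=R_\tau$ as in Remark 2.1, and recall that $\theta$ was arbitrary.

| Theorem in [4] | Its hypotheses beyond its Assumptions 4.1, 4.2 and 4.3 (or 4.3′) | Proved here as |
|---|---|---|
| 4.1 | (4.1) for every ball | Theorem 4.1(i) |
| 4.4 | (4.1) for every ball, and $\lVert\rho_k\rVert\to0$ | Theorem 4.1(ii) |
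| 4.2 | (U) | Theorem 4.2(i) |
| 4.3 | (U) | Theorem 4.2(ii) |

Our $h_n$ is written $H_\theta|v_n-v^*(\theta)|$ in [4]. Our $\varphi$ is the function used there in (4.14) and Lemma 4.5; the display in its Definition 4.2 omits a term.

## 5. Concluding remarks

The proof of Theorem 3.1(i) is the only place where errors are passed from one stage to the next, and it looks back one stage. The following parts of [4] are no longer needed for problems (A) and (B):

- the calculus of iterated supremum operators and their series (Lemma 2.1 and Theorem 2.2 there);
- the choice functions, the iterated successor sets and the multi-step induction (Definitions and Comments 3.2 and Lemma 3.1);
- the two separate applications of that induction (Theorems 3.3 and 3.4);
- the separate estimate for the chosen action and the additional limit it requires (Lemma 4.5(ii) and (4.20)), which are replaced by (3.2).

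Uniform convergence now follows from pointwise convergence in two lines. The optimality equation and Schäl's identity, both quoted in [4], come from one telescoping sum. Beyond elementary analysis and integration, we have used only the contraction principle and, for measurability and the existence of $\hat D$, the measurable maximum theorem.

Section 3 of [4] also contains auxiliary results for arbitrary starting functions and possibly infinite sets $F_n$, under a more general summability condition. We have not reproved them. The solution of (A) and (B) in [4] uses the zero starting function and finite sets, as ours does.

Finally, the condition $\|\rho_k\|\to0$ cannot simply be omitted from Theorem 4.1(ii). Let $\Theta$ be a single point, $S=\{1,2,\dots\}$, $A(x)=\{0,1\}$ and $r_\theta(x,a)=a$, and let $x$ always move to $x+1$. Take $F_n=\{1,\dots,n+1\}$ and $d\equiv0$. All the other hypotheses hold. From $X_0=2$ the process never satisfies $X_n\in F_n$, so $\hat D$ earns nothing, while $v^*\equiv1/(1-\beta)$.
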